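# Neural Network Optimal Feedback Control with Guaranteed Almost Global Stability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Nakamura-Zimmerer, Gong, and Kang introduced neural feedback architectures that are locally stabilizing for all weights and can approximate the optimal control. We make the guarantee almost global for control-affine systems. The controller is a static $C^1$ feedback that blends a network with fixed policies, using densities computed by forward simulation. For every network and all weights, it attracts almost every state that either the saturated linear quadratic regulator (LQR) or the network policy attracts. Adding a fixed family of periodic inputs extends this to almost every null controllable state. Its cost exceeds the LQR cost by more than a prescribed margin only on a set of exponentially small volume, uniformly over all networks. Suitable weights approximate the optimal feedback with small relative error, stabilize every point of a given compact set, and achieve nearly optimal cost there. Examples show that no continuous architecture able to approximate both LQR and the optimal feedback can remove the exceptional null set, and that pointwise architectures can lose sets of positive measure.

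## I. INTRODUCTION

A neural network (NN) can fit optimal control data accurately and still fail to stabilize the plant [1], [2]. This led Nakamura-Zimmerer, Gong, and Kang [1] to build stability into the model. Their "Jacobian" and "matrix" *QRnets* have the LQR gain at the equilibrium for all weights [1, Proposition 1], and they are uniform approximators [1, Theorems 1 and 2]. The region of attraction, however, depends on the weights. A poor network can lose states that LQR alone would have stabilized.

Results on larger regions mostly concern well-chosen weights. Semi-global stability or near-optimality of accurate approximations is studied in [3]–[5]. The anchored Lyapunov networks of Liu [6] are valid locally for all weights and semi-globally for some.

Among guarantees for all weights, Furieri [7] parametrizes the locally exponentially stabilizing dynamic controllers, without prescribing their basins. Global Youla-type parametrizations [8], [9] are also dynamic and need a stable or prestabilized plant. Vu, Pham, and Nguyen [10] obtain global stability with static feedback. They require a global Lyapunov function, and all their controllers must share it.

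Our main tool is Rantzer's density criterion for almost everywhere stability [11]. Blending controllers by their densities is due to Rantzer and Ceragioli [12]. Recent work [13] learns neural densities and proves that blending preserves the union of the regions of attraction. These blending results start from controllers with valid density certificates. We also borrow the construction of densities along trajectories from converse theorems [14], exponential cost weights from path integral control [15], and the use of a trajectory library from LQR-trees [16].

The contribution here is an architecture whose certificate is valid for an arbitrary network, including a destabilizing one. It needs neither verification nor a known global stabilizer. We prove bounds on settling time and cost that do not depend on the network, and we show that approximation capacity is retained. To our knowledge, no earlier static architecture combines a nonlocal guarantee for all weights with approximation of every stabilizing feedback that has the LQR gain. The price is that evaluating the controller requires simulating the model.

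Section II fixes the assumptions. Section III defines the controller and states the main results, which are proved in the Appendix. Section IV discusses evaluation, Section V gives the impossibility results, and Section VI concludes.

## II. PROBLEM SETTING

Consider the optimal control problem (OCP)

$$
\min_{u(\cdot)}\int_0^\infty L(x,u)\,dt,\qquad \dot x=f(x)+g(x)u,\qquad u(t)\in\mathbb U, \tag{1}
$$

where $x\in\mathbb R^n$, $L(x,u)=q(x)+r(u)$, and $\mathbb U\subset\mathbb R^m$ is a compact box with $0$ in its interior. The functions $f,g,q,r$ are $C^2$ and $f(0)=0$. Both $q$ and $r$ are nonnegative and vanish at $0$, and $r$ is convex. We write $V$ for the value function and $J(u;x)$ for the cost of a feedback $u$ from $x$.

Let $A=Df(0)$ and $B=g(0)$. We assume that the LQR gain $K$ exists and that $A-BK$ is Hurwitz. Let $\sigma$ be the logistic saturation of [1, (15)]. It is a smooth diffeomorphism from $\mathbb R^m$ onto $\operatorname{int}\mathbb U$ with bounded derivatives, $\sigma(0)=0$, and $D\sigma(0)=I$. The saturated LQR law is

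$$k(x)=\sigma(-Kx).$$

Fix an open operating region $\Omega\ni0$, possibly all of $\mathbb R^n$. The *null controllable region* $\mathcal R$ consists of the states from which some measurable $\mathbb U$-valued control gives a trajectory that stays in $\Omega$ and tends to $0$. The *basin* $\mathcal B(u)$ of a continuous feedback $u$ consists of the states from which every maximal closed loop solution exists for all $t\ge0$, stays in $\Omega$ and in the domain of $u$, and tends to $0$. Clearly $\mathcal B(u)\subset\mathcal R$.

Let $S\succ0$ solve $(A-BK)^TS+S(A-BK)=-I$, and put $E_\delta=\{x:x^TSx\le\delta^2\}$. By Taylor expansion there are $\delta_0,\varepsilon_0>0$ such that $E_{\delta_0}\subset\Omega$, $|k(x)+Kx|\le\varepsilon_0|x|$ on $E_{\delta_0}$, and

$$
2x^TS\,[f(x)+g(x)v]\le-\tfrac12|x|^2\quad\text{if } x\in E_{\delta_0},\ |v+Kx|\le2\varepsilon_0|x|. \tag{2}
$$

For statements about the optimal feedback, and only for those, we use the regularity considered in [1, Section III-E].

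**Assumption 1:** The function $V$ is $C^1$. Near $0$ it is $C^2$, with positive definite Hessian at $0$. The optimal feedback $u^*$ is continuous, with $u^*(0)=0$ and $Du^*(0)=-K$. For all $x$ and all $v\in\mathbb U$,

$$
H(x,v):=L(x,v)+\nabla V(x)\cdot[f(x)+g(x)v]\ \ge\ 0=H(x,u^*(x)). \tag{3}
$$

## III. AN ARCHITECTURE FOR OPTIMAL FEEDBACK DESIGN

The controller simulates several candidate policies from the current state and averages their present actions. It has four hyperparameters: a radius $\delta\in(0,\delta_0/2]$, a horizon $T\in(0,\infty]$, an inverse temperature $\beta>0$, and a margin $\gamma\ge0$ in favor of the network.

### A. CANDIDATE POLICIES

Write $E=E_\delta$. Fix a smooth function $\eta:\mathbb R^n\to[0,1]$ that is $0$ on $E$ and $1$ outside $E_{2\delta}$. Let $\mathcal N(x;\theta)$, $\theta\in\mathbb R^p$, be a feedforward NN with an affine output layer. Its activation is nonconstant, $C^2$, and bounded together with its first two derivatives, as $\tanh$ is. The two basic candidates are

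$$
\pi_0=k,\qquad \pi_1=k+\eta\,[\sigma(\mathcal N)-k].
$$

One may add a *library* of smooth periodic signals $\xi_i:\mathbb R\to\mathbb U$, $i=2,3,\dots$, which give the candidates

$$
\pi_i(x,s)=k(x)+\eta(x)[\xi_i(s)-k(x)].
$$

The library may be empty, finite, or countable. Brackets $\langle\cdot\rangle$ denote the average over one period of the phase $s$. They have no effect for $i=0,1$.

We call a library *dense* if its restrictions to $[0,t]$ are dense in $L^1([0,t];\mathbb U)$ for every $t>0$. To obtain one, take a countable dense set of smooth signals of each integer period. This choice does not depend on the plant.

### B. THE DENSITY GATE

Simulations run on a slowed clock, which prevents escape from $\Omega$. Put

$$M(x)=1+|x|+\sum_{l\le2}\big(|D^lf|+|D^lg|+|D^lq|\big).$$

Choose a $C^2$ function $\zeta:\mathbb R^n\to[0,1]$ with $\{\zeta>0\}=\Omega$ such that $M^j|D^l\zeta|$ is bounded for all $j\ge0$ and $l\le2$. Boundedness is automatic if $\Omega$ is bounded. In general take $\zeta=\sum_{j\ge1}\zeta_j$, where the $\zeta_j\ge0$ are bump functions whose positivity sets have union $\Omega$, scaled so that $M^j|D^l\zeta_j|\le2^{-j}$ for $l\le2$. Set

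$$
G_i=\zeta\,(f+g\pi_i),\qquad \ell_i=\zeta\,L(x,\pi_i).
$$

The *rollout* $y_i(t;x,s)$ solves $\dot y=G_i(y,s+t)$ with $y(0)=x$.

Let $\chi$ be smooth, positive on $\operatorname{int}E$, and zero elsewhere, with $\int\chi=1$. Let $c(t)=(1-t/T)e^{-t-t^2}$, where $t/\infty=0$. Define

$$
h_i(t,x,s)=\chi(y_i(t))\exp\int_0^t(\operatorname{div}G_i-\beta\ell_i)(y_i(t'),s+t')\,dt',
\qquad
\rho_i(x,s)=\int_0^Tc(t)\,h_i(t,x,s)\,dt. \tag{4}
$$

With $a_0=1$, $a_1=e^{\beta\gamma}$, and $a_i=2^{1-i}$ for $i\ge2$, the *gated controller* is

$$
\widehat u(x;\theta)=\frac1{\rho(x)}\sum_i a_i\langle\rho_i\pi_i\rangle(x),\qquad \rho=\sum_i a_i\langle\rho_i\rangle. \tag{5}
$$

It is defined on $\mathcal D=\{\rho>0\}$. With an empty library it reduces to

$$
\widehat u=\frac{\rho_0\,k+e^{\beta\gamma}\rho_1\,\pi_1}{\rho_0+e^{\beta\gamma}\rho_1}.
$$

### C. ALMOST GLOBAL STABILITY GUARANTEES

Let $\mathcal D_i=\{\langle\rho_i\rangle>0\}$. This is the open set of states from which a rollout of candidate $i$, at some phase, enters $\operatorname{int}E$ before time $T$. Thus $\mathcal D=\bigcup_i\mathcal D_i$. The subset $\mathcal D_{\rm fix}=\bigcup_{i\ne1}\mathcal D_i$ does not depend on the network, $\beta$, or $\gamma$.

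**Proposition 1 (Size of the domain):**
We have $E\subset\mathcal D_{\rm fix}\subset\mathcal D\subset\mathcal R$. For $i=0,1$, the set $\mathcal D_i$ increases to $\mathcal B(\pi_i)$ as $T\to\infty$, with equality at $T=\infty$. If the library is dense and $T=\infty$, then $\mathcal D_{\rm fix}=\mathcal R$. For any compact subset of $\mathcal R$, a finite library and a finite horizon suffice for $\mathcal D_{\rm fix}$ to contain it.

Let $\tau(x)$ be the first time the closed loop trajectory of $\widehat u$ from $x$ meets $E$. If it never does, set $\tau(x)=J(\widehat u;x)=\infty$. Put $\omega=\sup_EJ(k;\cdot)$. By (2), $\omega=O(\delta^2)$.

**Theorem 1 (Guarantees for all weights):**
The following hold for every choice of hyperparameters, library, network, and weights.

(a) The feedback $\widehat u$ takes values in $\mathbb U$ and is $C^1$ in $(x,\theta)$ on the open set where $\rho>0$. It equals $k$ on $E$. Hence $D\widehat u(0)=-K$, the origin is exponentially stable, and $E\subset\mathcal B(\widehat u)$.

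(b) The set $\mathcal D\setminus\mathcal B(\widehat u)$ is closed in $\mathcal D$ and has measure zero. In particular, if $T=\infty$, then $\widehat u$ attracts almost every point of $\mathcal B(k)\cup\mathcal B(\pi_1)$. If the library is also dense, it attracts almost every point of $\mathcal R$.

(c) For each compact $X\subset\mathcal D_{\rm fix}$ there is a constant $C$, independent of the network and its weights, such that

$$
\operatorname{vol}\{x\in X:\tau(x)>t\}\le Ce^{-t/2}\qquad(t\ge0).
$$

(d) For compact sets $X_0\subset\mathcal D_0$ and $X_1\subset\mathcal D_1$ and all $z\ge0$,

$$
\begin{aligned}
\operatorname{vol}\{x\in X_0:J(\widehat u;x)>J(k;x)+\gamma+\omega+z\}&\le C_0e^{-\beta z},\\
\operatorname{vol}\{x\in X_1:J(\widehat u;x)>J(\pi_1;x)+\omega+z\}&\le C_1e^{-\beta z}.
\end{aligned}
$$

Neither constant depends on $\beta$, $\gamma$, or the library, and $C_0$ does not depend on the network or its weights.

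Part (a) gives the conclusion of [1, Proposition 1] on a neighborhood that is the same for all weights. The region $\mathcal R$ in (b) cannot be enlarged by any controller.

### D. APPROXIMATION CAPACITY

The gate does not prevent the network from representing a stabilizing feedback.

**Theorem 2 (Approximation with stability and near-optimality):**
Let $u:\Omega\to\mathbb U$ be continuous, with $u(0)=0$ and $Du(0)=-K$. Let $X\subset\mathcal B(u)$ be compact and let $\varepsilon>0$.

(a) For every sufficiently small $\delta$ there are a network with one hidden layer and a number $T_1<\infty$ with the following property. Given any library, $T\in[T_1,\infty]$, and $\beta>0$, all sufficiently large $\gamma$ give $X\subset\mathcal B(\widehat u)$ and

$$
|\widehat u(x)-u(x)|\le\varepsilon|x|\qquad(x\in X). \tag{6}
$$

Moreover, there are $C,\lambda>0$ such that every closed loop trajectory from $X$ satisfies $|x(t)|\le Ce^{-\lambda t}|x(0)|$.

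(b) Suppose that Assumption 1 holds and $u=u^*$. Then one may instead fix any $\gamma>0$ at the outset and take $\beta$ sufficiently large at the end. The conclusions of (a) hold, and

$$
J(\widehat u;x)\le(1+\varepsilon)V(x)\qquad(x\in X). \tag{7}
$$

Compared with [1, Theorems 1 and 2], the error is relative, saturation is included, and the conclusions cover the closed loop. If $\Omega=\mathbb R^n$, $q$ is positive definite, and $V$ is proper, then $\mathcal B(u^*)=\mathbb R^n$, so (b) applies to every compact set.

With a dense library and $T=\infty$, the two theorems give a completeness property. Every controller (5) is an almost global stabilizer on $\mathcal R$ with the LQR gain. Conversely, every continuous feedback on $\Omega$ with these two properties is a limit of controllers (5), locally uniformly on its basin.

Because $C_0$ is independent of $\beta$, one finite model can provide both kinds of guarantee.

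**Corollary 1 (One model for both guarantees):**
Under Assumption 1, let $X\subset\mathcal B(u^*)$ and $X_0\subset\mathcal B(k)$ be compact, and let $\varepsilon>0$. There are finite hyperparameters, a finite library, and a network width such that:

1. For every $\theta$, almost all of $X\cup X_0$ is attracted, and $J(\widehat u;\cdot)\le J(k;\cdot)+\varepsilon$ on $X_0$ outside a set of volume less than $\varepsilon$.
2. For some $\theta$, all of $X$ is attracted, and (6) and (7) hold with $u=u^*$.

*Proof:* Take $\gamma=\varepsilon/3$. Choose $\delta$ and the network by Theorem 2(b), with $\omega\le\varepsilon/3$. By Proposition 1, choose a finite library and a finite $T\ge T_1$ with $X\subset\mathcal D_{\rm fix}$ and $X_0\subset\mathcal D_0$. Finally take $\beta$ large enough for Theorem 2(b) and for $C_0e^{-\beta\varepsilon/3}<\varepsilon$. Apply Theorem 1(b) and (d). ∎

## IV. MODEL EVALUATION AND TRAINING

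With an empty library and finite $T$, evaluating (5) requires solving two ordinary differential equations of dimension $n+2$. There is no online optimization. Each library signal adds a one-dimensional phase average of such solutions. By Theorem 1(a), the controller can be trained by gradient methods on its domain, and the guarantees hold at every iterate.

The theorems concern the exact integrals (4), but the effect of errors can be bounded. Suppose the library is empty and each $\rho_i$ is replaced by a nonnegative, integrable $C^1$ function $\rho_i+d_i$. Assume the resulting total $\tilde\rho$ is positive on $E$. By Lemmas 1 and 2 in the Appendix, the set $\tilde Z$ of points in $\{\tilde\rho>0\}$ that are not attracted satisfies

$$
\int_{\tilde Z}\tilde\rho\,dx\le\sum_{i=0}^1a_i\,\big\|d_i-\operatorname{div}(d_iG_i)\big\|_{L^1}.
$$

## V. EXAMPLES: LIMITS OF GUARANTEES FOR ALL WEIGHTS

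Theorem 1 allows a null set of failures, evaluates the network away from the current state, and assumes control-affine dynamics. None of these features can be dropped in general. The obstructions are in the spirit of [17], [18]. They concern continuous static feedback and do not apply to hybrid or dynamic controllers.

In this section $\Omega=\mathbb R^n$, $\mathbb U=[-4,4]$, and $r(u)=u^2$, so that $\sigma(v)=4\tanh(v/4)$.

### A. A PLANAR CONTROL-AFFINE SYSTEM

**Proposition 2 (Exceptional points and nonlocal evaluation are necessary):**
There is a smooth planar OCP (1) satisfying Assumption 1 for which $k$ and $u^*$ are both globally asymptotically stabilizing, and $k>0>u^*$ on a closed disc $\Delta\not\ni0$. Consider any family of continuous feedbacks with one member positive on $\Delta$ and another negative on $\Delta$. Any family approximating both $k$ and $u^*$ well enough has this property.

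(a) If the family is parametrized continuously by $\theta\in\mathbb R^p$, then some member has an equilibrium in $\Delta$.

(b) Suppose that on $\Delta$ the members have the form $\Psi(x,N(x),\dots,D^lN(x))$, where $\Psi$ is continuous and $N$ ranges over a dense subset of $C^l(\Delta;\mathbb R^d)$. Then some member keeps a set of positive area inside $\Delta$ forever.

*Proof:* Let $\Delta$ have center $\bar x=(1,-2)$ and radius $1/10$. Let $\alpha\ge0$ be smooth, vanish exactly on $\Delta$, and equal $1$ for $|x-\bar x|\ge1$. Put

$$
f=-\alpha(x)\begin{pmatrix}x_1\\2x_2\end{pmatrix},\qquad g=\frac1{1+|x|^4}\begin{pmatrix}1\\1\end{pmatrix},\qquad V=|x|^2+x_1^4,
$$

$$
u^*=-\tfrac12g\cdot\nabla V=-\frac{x_1+x_2+2x_1^3}{1+|x|^4},\qquad q=\alpha\,(2x_1^2+4x_1^4+4x_2^2)+(u^*)^2.
$$

Then $|u^*|<4$ and $H(x,v)=(v-u^*(x))^2$. On $\Delta$ we have $-1.15<x_1+x_2<0$ and $2x_1^3>1.4$, so $u^*<0$ there. Hence $q$ has a positive lower bound outside each neighborhood of $0$, and any trajectory of finite cost has $\liminf|x(t)|=0$. Integrating $H\ge0$ shows that its cost is at least $V$. Under $u^*$ we have $\dot V=-q-(u^*)^2$. Thus $u^*$ is globally stabilizing and optimal, and $V$ is the value function.

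The linearization has $A=\operatorname{diag}(-1,-2)$, $B=(1,1)^T$, and state weight $\operatorname{diag}(2,4)+BB^T$. The Riccati solution is $I$, so $k=\sigma(-x_1-x_2)$, which is positive on $\Delta$. Under $k$,

$$
\frac{d}{dt}|x|^2=-2\alpha\,(x_1^2+2x_2^2)+\frac{2(x_1+x_2)\,k(x)}{1+|x|^4}<0\qquad(x\ne0).
$$

So $k$ is globally stabilizing as well.

For (a), the intermediate value theorem gives a member that vanishes at $\bar x$, and $f(\bar x)=0$.

For (b), let $x_\pm=\bar x\pm(1,1)/20$. Use a smooth cutoff to join the function $N$ of the positive member near $x_-$ to that of the negative member near $x_+$. By density, some member $v$ has $v(x_-)>0>v(x_+)$. In $\Delta$ the closed loop field is $v$ times a positive multiple of $(1,1)$. A thin rectangle with axis $[x_-,x_+]$ is therefore forward invariant. ∎

Part (b) applies to all four new architectures of [1] when the width is unrestricted. On $\Delta$ each is a continuous function of $x$ and a residual term, and the residuals are dense by [1, Theorems 1 and 2]. The trap survives small uniform perturbations of $v$, so Theorem 2 cannot extend to arbitrary continuous targets.

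Part (a) also shows that the tail in Theorem 1(c) cannot in general be faster than exponential. If a $C^1$ closed loop has an equilibrium at $\bar x$, then by Gronwall's inequality a disc of radius $c'e^{-\Lambda t}$ about $\bar x$ remains in $\Delta$ until time $t$, for some $c',\Lambda>0$.

### B. A SYSTEM THAT IS NOT CONTROL-AFFINE

**Proposition 3 (Affinity cannot be omitted):**
There is a smooth scalar OCP, not affine in the control, for which $k$ and $u^*$ are smooth and globally stabilizing and the following holds. If a family of continuous feedbacks depends continuously on $\theta\in\mathbb R^p$ and approximates each of $k(1)$ and $u^*(1)$ within $1/20$, then some member attracts no state $x>1$.

*Proof:* Take $\dot x=u+b(x,u)$ and $q=\tanh^2x$. Put $V=2\log\cosh x$, $u^*=-\tanh x$, and $k=\sigma(-x)$. Note that $k(1)<-0.97$ and $u^*(1)>-0.77$. Choose a smooth $b\ge0$ with $b(1,-0.9)=1$, whose compact support lies in $\{x>0\}$ and misses the graphs of $k$ and $u^*$.

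The Hamiltonian is $(v+\tanh x)^2+2b(x,v)\tanh x$, which is nonnegative and vanishes at $v=u^*(x)$. As above, $u^*$ is optimal. The LQR gain is $1$, and both feedbacks are globally stabilizing. Some member of the family takes the value $-0.9$ at $x=1$. Its velocity there is $0.1$, so no solution crosses $1$ from the right. ∎

## VI. CONCLUSION

For control-affine systems, the local guarantee of [1] can be replaced by an almost global one without losing the ability to approximate the optimal feedback. Table 1 compares the guarantees.

| architecture | attracted for all weights | cost bound for all weights | evaluation |
|---|---|---|---|
| *QRnets* of [1] | a neighborhood depending on the weights | none given | one forward pass |
| (5), empty library | $E$ and almost all of $\mathcal B(k)\cup\mathcal B(\pi_1)$ | Theorem 1(d) | two rollouts |
| (5), dense library | $E$ and almost all of $\mathcal R$ | Theorem 1(d) | a series of averaged rollouts |

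Table 1: Guarantees for $T=\infty$. Finite horizons and finite libraries suffice on compact subsets.

We assume one more derivative than [1], as well as a convex control cost. We give no bounds on the required width or library size, and the constants in Theorem 1 may be large. Such bounds, and a numerical study of the gate, remain open.

## APPENDIX: PROOFS OF STABILITY AND APPROXIMATION CAPACITY

We use two classical theorems.

**Theorem 3 (Hornik [19, Theorem 2]):**
Networks with one hidden layer and a continuous, bounded, nonconstant activation are uniformly dense in the continuous functions on any compact subset of $\mathbb R^n$.

**Theorem 4 (Kamke; see [20, Chapter II, Theorem 3.2]):**
Let continuous vector fields $F_j$ converge locally uniformly to $F$ on an open set $O$. Let $y_j$ be maximal solutions for $F_j$ with $y_j(0)\to x\in O$. Then there are a maximal solution $y$ for $F$ from $x$ and a subsequence that, on each compact interval of existence of $y$, is eventually defined and converges uniformly to $y$.

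The first lemma shows that (4) is a certificate whether or not the candidate is stabilizing.

**Lemma 1 (Rollout densities):**
Each $\rho_i$ is $C^1$ in $(x,s,\theta)$. It and its first derivatives in $(x,\theta)$ are bounded uniformly in $i,x,s$, locally uniformly in $\theta$. Moreover $\int\rho_i\,dx\le1$ and

$$
\partial_s\rho_i+\operatorname{div}(\rho_iG_i)\ge(1+\beta\ell_i)\rho_i-\chi. \tag{8}
$$

These statements also hold for $\beta=0$.

*Proof:* Put $b_i=\operatorname{div}G_i-\beta\ell_i$. Derivatives of $\pi_i$ in $(x,\theta)$ of order at most two grow at most quadratically in $x$, uniformly in $i,s$ and locally uniformly in $\theta$. By the choice of $\zeta$, the functions $G_i,b_i$ and their first derivatives in $(x,\theta)$ are bounded with the same uniformity. Their $s$-derivatives are bounded for each $i$.

Rollouts therefore exist for all time, and the variational equations bound $h_i$ and its first derivatives by $Ce^{Ct}$. The constant depends on $i$ only for the $s$-derivative. Since $c(t)\le e^{-t^2}$, we may differentiate (4) under the integral, also when $T=\infty$. This gives the regularity and the bounds.

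Liouville's formula and $\ell_i\ge0$ give $h_i\le\chi(y_i)\det D_xy_i$. Thus $\int h_i\,dx\le1$, and $\int\rho_i\,dx\le\int_0^Tc\le1$.

The flow property gives

$$
h_i(t+t',x,s)=h_i\big(t,y_i(t';x,s),s+t'\big)\exp\int_0^{t'}b_i\big(y_i(t'';x,s),s+t''\big)\,dt''.
$$

Differentiating at $t'=0$ yields $\partial_th_i=\partial_sh_i+\operatorname{div}(h_iG_i)-\beta\ell_ih_i$. Multiply by $c$ and integrate by parts. We have $c(0)=1$ and $h_i(0,\cdot,\cdot)=\chi$, and the boundary term at $T$ vanishes. Hence

$$
\partial_s\rho_i+\operatorname{div}(\rho_iG_i)-\beta\ell_i\rho_i=-\chi-\int_0^Tc'(t)\,h_i\,dt.
$$

Since $-c'\ge c$, this proves (8). ∎

The next lemma is a version of Rantzer's criterion [11] that allows the density to vanish and the flow to be incomplete.

**Lemma 2 (Density criterion):**
Let $\rho\ge0$ and the vector field $\Gamma$ be $C^1$ on $\mathbb R^n$. Suppose $\Gamma$ is integrable and vanishes where $\rho=0$. Suppose also that $E\subset D:=\{\rho>0\}$ and $\Gamma/\rho=G_0$ on $E$. Let $Z$ be the set of points of $D$ whose maximal forward orbit under $\Gamma/\rho$ does not meet $E$. Then $Z$ is closed in $D$. If $\operatorname{div}\Gamma\ge\rho-e$ on $D\setminus E$ for a measurable $e\ge0$, then $\int_Z\rho\le\int e$.

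*Proof:* By (2), the field points strictly inward on $\partial E$. An orbit that meets $E$ therefore enters $\operatorname{int}E$ and stays there. It follows that $Z$ is closed in $D$ and is a union of maximal orbits.

Let $\varphi$ be smooth with compact support and $0\le\varphi\le1$. The field $\varphi\Gamma$ has a complete $C^1$ flow $\Phi_t$. This flow fixes all points outside $D$, and it moves points of $D$ along orbits of $\Gamma/\rho$. So it preserves $Z$, as well as any ball $O$ containing the support of $\varphi$. Consequently

$$\operatorname{vol}(Z\cap O)=\int_{Z\cap O}\det D\Phi_t\,dx\qquad\text{for all }t.$$

Differentiating at $t=0$ gives $\int_Z\operatorname{div}(\varphi\Gamma)=0$. Therefore

$$
\int_Z\varphi\rho\le\int e+\int_Z\varphi\operatorname{div}\Gamma\le\int e+\|\nabla\varphi\|_\infty\|\Gamma\|_{L^1}.
$$

Take $\varphi(x)=\varphi_0(x/j)$ with $\varphi_0=1$ near $0$, let $j\to\infty$, and apply Fatou's lemma. ∎

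The last lemma is a standard robustness property. We include its proof because $u$ need not have unique closed loop solutions.

**Lemma 3 (Small relative errors preserve stability):**
Let $u$ and $X$ be as in Theorem 2. There are a compact set $Y\subset\mathcal B(u)$ with $X\cup\{0\}\subset\operatorname{int}Y$ and constants $\varepsilon_1,C,\lambda>0$ with the following property. If $v:Y\to\mathbb U$ is continuous and $|v-u|\le\varepsilon_1|x|$ on $Y$, then every closed loop solution for $v$ from $X$ remains in $\operatorname{int}Y$ for all $t\ge0$ and satisfies $|x(t)|\le Ce^{-\lambda t}|x(0)|$.

*Proof:* Choose $E'=E_{\delta'}\subset E_{\delta_0}$ on which $|u+Kx|\le\varepsilon_0|x|$. By (2), for every feedback within $\varepsilon_0|x|$ of $u$, both $E'$ and its interior are forward invariant, and solutions in $E'$ decay exponentially with uniform constants.

Let $y_j$ be maximal solutions for $u$ in $\Omega$ with $y_j(0)\to x\in\mathcal B(u)$. By Theorem 4, a subsequence converges to a solution that tends to $0$. Hence that subsequence eventually lies in $\operatorname{int}E'$ at one common time. Arguing by contradiction, we conclude that $\mathcal B(u)$ is open and that there is a time $t_1$ at which all solutions from $X$ lie in $\operatorname{int}E'$.

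Let $W$ be the union of $E'$ and of all these solutions on $[0,t_1]$. It is compact by Theorem 4. It lies in $\mathcal B(u)$ because solutions can be concatenated. Let $Y\subset\mathcal B(u)$ be a compact neighborhood of $W$.

For small $\varepsilon_1\le\varepsilon_0$, every solution for $v$ from $X$ stays in $\operatorname{int}Y$ up to $t_1$ and is then in $\operatorname{int}E'$. Otherwise, apply Theorem 4 in $\operatorname{int}Y$ to counterexamples with $v_j\to u$. The limit stays in $W$ and is in $\operatorname{int}E'$ at $t_1$, a contradiction.

Finally, $|f+gv|\le C'|x|$ on $Y$, uniformly in $v$. Gronwall's inequality on $[0,t_1]$ and the decay in $E'$ give the estimate. ∎

### A. PROOF OF PROPOSITION 1

Points outside $\Omega$ are equilibria of every $G_i$, so rollouts neither enter nor leave $\Omega$. Under the time change $dt_{\rm plant}=\zeta\,dt$, a rollout in $\Omega$ is a trajectory of (1), and $\int\ell_i\,dt$ is its cost. Conversely, a trajectory of (1) in $\Omega$ on a compact time interval takes finite time on the rollout clock.

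By (2), $E\subset\mathcal D_0$. A trajectory that reaches $E$ can be continued with $k$, so $\mathcal D\subset\mathcal R$. The claims about $\mathcal D_0$ and $\mathcal D_1$ follow in the same way, since $\pi_0=\pi_1=k$ on $E$.

Now let $x\in\mathcal R$. Follow a control steering $x$ to $0$ until the state first lies in $E_{2\delta}$, and then apply $k$ until it lies in $\operatorname{int}E$. Let $y(t)$ and $\xi(t)$, $0\le t\le t_1$, be this trajectory and its control on the rollout clock. In the first stage $\eta(y)=1$, and in the second $\xi=k(y)$. So throughout,

$$
\dot y=\zeta\,\big(f+g\,[k+\eta(\xi-k)]\big).
$$

The right side is globally Lipschitz in $(y,\xi)\in\mathbb R^n\times\mathbb U$. If $\xi_i$ is close enough to $\xi$ in $L^1([0,t_1])$, Gronwall's inequality gives $y_i(t_1;x,0)\in\operatorname{int}E$. Hence $x\in\mathcal D_i$ whenever $T>t_1$. The last claim follows by compactness, because the sets $\mathcal D_i$ are open and increase with $T$. ∎

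### B. PROOF OF THEOREM 1

*Part (a).* By Lemma 1, the series in (5) converge in $C^1$, locally in $(x,\theta)$. The value $\widehat u$ is an average of points of $\mathbb U$, and all candidates equal $k$ on $E$. The rest follows from (2).

*Part (b).* Put $\bar a=\sum_ia_i\le3e^{\beta\gamma}$ and

$$
\Gamma=\sum_ia_i\langle\rho_iG_i\rangle,\qquad \widehat G=\zeta\,(f+g\widehat u),\qquad \widehat\ell=\zeta\,L(x,\widehat u).
$$

By Lemma 1, $\Gamma$ is $C^1$ and integrable, and it vanishes outside $\mathcal D$. Since the dynamics are affine in the control, $\Gamma=\rho\widehat G$ on $\mathcal D$. Since $r$ is convex, $\sum_ia_i\langle\rho_i\ell_i\rangle\ge\rho\widehat\ell$. The term $\partial_s\rho_i$ has mean zero by periodicity. Averaging and summing (8) therefore gives

$$
\operatorname{div}\Gamma\ge(1+\beta\widehat\ell)\rho-\bar a\chi\qquad\text{on }\mathcal D. \tag{9}
$$

Lemma 2 with $e=0$ shows that $Z$ is relatively closed and null. The plant has the same orbits as $\widehat G$, so $\mathcal B(\widehat u)=\mathcal D\setminus Z$. The special cases follow from Proposition 1.

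*An exponential moment bound.* Let $\psi_t$ be the local flow of $\widehat G$, and put $\mathcal A=\mathcal D\setminus(E\cup Z)$. For $x\in\mathcal A$, let $\hat\tau(x)$ be the time at which this flow reaches $\partial E$, and let

$$I(x)=\int_0^{\hat\tau(x)}\widehat\ell(\psi_tx)\,dt.$$

Then $\tau\le\hat\tau$ because $\zeta\le1$, and $J(\widehat u;x)\le I(x)+\omega$. We claim that

$$
\int_{\mathcal A}\rho\,e^{\hat\tau/2+\beta I}\,dx\le2\bar a\le6e^{\beta\gamma}. \tag{10}
$$

For $t<\hat\tau(x)$, inequality (9) gives

$$
\frac d{dt}\log\big[\rho(\psi_tx)\det D\psi_t(x)\big]=\frac{\operatorname{div}\Gamma}{\rho}(\psi_tx)\ge1+\beta\widehat\ell(\psi_tx).
$$

So, with $t=\hat\tau(x)$ and $y=\psi_t(x)\in\partial E$,

$$
\rho(x)\,e^{t+\beta I(x)}\le\rho(y)\det D\psi_t(x). \tag{11}
$$

Each orbit crosses $\partial E$ at most once, and does so transversally. Thus $(y,t)\mapsto x=\psi_{-t}(y)$ is a $C^1$ diffeomorphism from an open subset of $\partial E\times(0,\infty)$ onto $\mathcal A$. Its Jacobian is $|\widehat G(y)\cdot\nu(y)|/\det D\psi_t(x)$, where $\nu$ is the outer normal. By (11), the left side of (10) is at most

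$$
\int_{\partial E}\int_0^\infty e^{-t/2}\,|\Gamma\cdot\nu|\,dt\,dS=-2\int_E\operatorname{div}\Gamma\le2\bar a.
$$

The equality uses $\Gamma\cdot\nu<0$, and the last step uses (9) and $\int\chi=1$. This proves (10).

*Part (c).* The function $\rho_{\rm fix}=\sum_{i\ne1}a_i\langle\rho_i\rangle\le\rho$ is continuous, positive on $X$, and independent of the network. Markov's inequality and (10) give the claim with $C=6e^{\beta\gamma}/\min_X\rho_{\rm fix}$.

*Part (d).* Let $w_i$ denote $\rho_i$ computed with $\beta=0$. For $i=0,1$, the function $w_i$ is continuous and positive on $\mathcal D_i$. The cost of an initial part of a rollout is at most its total cost, so

$$
\rho_i\ge w_i\,e^{-\beta J(\pi_i;\cdot)}\qquad\text{on }\mathcal D_i,\quad i=0,1. \tag{12}
$$

The two sets in (d) miss $E$, where $\widehat u$, $k$, and $\pi_1$ have equal costs. At a point of the set with index $i$ that is not in $Z$, we combine $\rho\ge a_i\rho_i$, (12), and $I\ge J(\widehat u;\cdot)-\omega$ to get

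$$
\rho\,e^{\beta I}\ge w_i\,e^{\beta\gamma}e^{\beta z}.
$$

Now (10) gives both bounds with $C_i=6/\min_{X_i}w_i$. These constants have the stated independence. ∎

### C. PROOF OF THEOREM 2

*Choice of the network.* Apply Lemma 3 to $X$ to obtain $Y$, and then to $Y$ to obtain $Y'$. Let $0<\varepsilon'\le\varepsilon$ be smaller than both tolerances. Since $k-u=o(|x|)$, every sufficiently small $\delta$ gives $|k-u|\le\varepsilon'|x|/2$ on $E_{2\delta}$.

For $0<\kappa<1$, the function $\sigma^{-1}((1-\kappa)u)$ is continuous on $Y'$. Take $\kappa$ small and approximate this function by Theorem 3. Since $\sigma$ is Lipschitz and $|x|$ is bounded below outside $E$, we obtain a network with $|\sigma(\mathcal N)-u|\le\varepsilon'|x|/2$ on $Y'\setminus E$. Hence

$$
|\pi_1-u|\le(1-\eta)|k-u|+\eta\,|\sigma(\mathcal N)-u|\le\tfrac12\varepsilon'|x|\qquad\text{on }Y'. \tag{13}
$$

By Lemma 3, $Y\subset\mathcal B(\pi_1)$. By Proposition 1 and compactness, there is a finite $T_1$ such that $Y\subset\mathcal D_1$ for all $T\ge T_1$. Fix such a $T$ and any library.

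Let $\mu=\rho_{\rm fix}/\rho$. Then $|\widehat u-\pi_1|\le\mu\operatorname{diam}\mathbb U$ on $Y$, and $\widehat u=\pi_1$ on $E$. If $\max_Y\mu$ is small enough, (13) gives

$$
|\widehat u-u|\le\varepsilon'|x|\qquad\text{on }Y. \tag{14}
$$

This implies (6), and Lemma 3 gives the stability claims. It remains to make $\mu$ small and to prove (7).

*Part (a).* We have $\mu\le e^{-\beta\gamma}\rho_{\rm fix}/\rho_1$. The quotient is bounded on $Y$ and independent of $\gamma$. So $\mu\to0$ uniformly on $Y$ as $\gamma\to\infty$.

*Part (b).* We first restrict the choices of $\varepsilon'$ and $\delta$. Let $v$ be as in Lemma 3, for either pair $(X,Y)$ or $(Y,Y')$, with $|v-u^*|\le\varepsilon'|x|$. On these compact sets $v$, $u^*$, and $\nabla V$ are $O(|x|)$, and $\nabla r(0)=0$. By (3),

$$
0\le H(x,v(x))\le|r(v)-r(u^*)|+|\nabla V|\,|g|\,|v-u^*|\le C\varepsilon'|x|^2.
$$

Integrating along the exponentially decaying trajectory gives

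$$
J(v;x)\le V(x)+C''\varepsilon'|x|^2 \tag{15}
$$

on $X$ or $Y$ respectively, with $C''$ independent of $v$ and $\varepsilon'$.

The function $V$ is nonincreasing along solutions for $u^*$ and positive on a punctured neighborhood of $0$. It is therefore positive on $\mathcal B(u^*)\setminus\{0\}$. Since its Hessian at $0$ is positive definite, $V(x)/|x|^2$ has a positive lower bound on $Y\setminus\{0\}$. We may thus choose $\varepsilon'$, and then $\delta$, so small that

$$
C''\varepsilon'|x|^2\le\min\{\gamma/3,\ \varepsilon V(x)\}\quad\text{on }Y,\qquad \max_EV\le\gamma/3.
$$

Construct the network with these choices. By (12), (13), and (15),

$$
\rho_1\ge w_1\,e^{-\beta(V+\gamma/3)}\qquad\text{on }Y.
$$

Along any rollout, (3) gives $\frac d{dt}V(y_i)\ge-\ell_i$. Whenever $\chi(y_i(t))>0$, the cost accumulated up to $t$ is therefore at least $V(x)-\gamma/3$. Thus

$$
\rho_i\le w_i\,e^{-\beta(V-\gamma/3)}\qquad\text{for every }i.
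$$

Together with $a_1=e^{\beta\gamma}$, these bounds give

$$
\mu\le e^{-\beta\gamma/3}\,\frac{\sum_{i\ne1}a_i\langle w_i\rangle}{w_1}\qquad\text{on }Y.
$$

The quotient is bounded on $Y$ and independent of $\beta$. Hence (14) holds for all large $\beta$. Applying (15) to $v=\widehat u$ proves (7). ∎
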